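# The Sample Complexity of Closeness Testing for Arbitrary Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long two unknown Markov chains on $n$ states must be observed in order to decide whether they are equal or $\varepsilon$-far in the spectral distance of Daskalakis, Dikkala and Gravin (2018). With no assumption of symmetry, reversibility, irreducibility or mixing, the answer is $\Theta(n^{9/4}/\varepsilon)$ steps. The dependence on $n$ thus exceeds the number of unknown parameters. The upper bound uses one trajectory of each chain, the second starting where the first ends. The lower bound holds even if the tester may restart, and may switch between the chains at every step. For two independent trajectories with arbitrary initial states and a bound $H\ge n^2/\varepsilon$ on the hitting time, the answer becomes $\Theta(n^{9/4}/\varepsilon+H)$. The main step is a dichotomy derived from a Bellman inequality: far-apart chains either have very different rows, or use nearly disjoint transitions inside one combinatorial rectangle.

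## 1 Introduction

Two-sample testing is the task of deciding whether two sets of observations come from the same source. For independent samples from a finite set, the sample complexity of this task is known under both the total variation and the Hellinger distance (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016; Daskalakis, Kamath and Wright, 2018). For Markov chains, asymptotic tests go back to Anderson and Goodman (1957). Finite-sample guarantees are harder to obtain, because the chain itself decides which rows of its transition matrix get sampled.

Daskalakis, Dikkala and Gravin (2018), building on Kazakos (1978), proposed to measure the difference between two chains by the rate at which their trajectories become distinguishable. They showed that $\widetilde O(n/\varepsilon+H)$ steps suffice to test a symmetric chain against a *known* symmetric reference with hitting time $H$, and they left the two-sample problem open. Cherapanamjeri and Bartlett (2019) removed the hitting time, at a cost of $\widetilde O(n/\varepsilon^4)$ steps. Fried and Wolfer (2022) and Wolfer and Watanabe (2023) treated known reversible references. A second line of work uses the largest total variation distance between corresponding rows (Wolfer and Kontorovich, 2020; Chan, Ding and Li, 2021). The latter paper covers two-sample testing, but its test must visit every state many times. Its cost therefore depends on the cover time and the smallest stationary probability, and is not bounded in terms of $n$ and $\varepsilon$.

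In this work, we settle the two-sample problem, in its standard form of equal versus $\varepsilon$-far, for arbitrary chains. The complexity is $\Theta(n^{9/4}/\varepsilon)$, with no logarithmic gap. For comparison, $O(n^{3/2}/\varepsilon)$ independent samples suffice to test two distributions on $n^2$ outcomes at squared Hellinger distance $\varepsilon$, and $O(n^2/\varepsilon)$ samples suffice to learn them.

The exponent arises as follows. Two non-reversible chains can be far apart while differing in only a few steps of each lap of length $n/\varepsilon$, provided that every lap must use a transition that one of the chains essentially forbids. In $k$ laps, such transitions may be repeated only about $k^2/n^2$ times. These repetitions can be hidden among those of transitions shared by the two chains. We show that the tester can discount all but $O(n)$ of the shared transitions, and that it cannot do better. The noise is then of order $\sqrt n$, and $k^2/n^2\approx\sqrt n$ gives $k\approx n^{5/4}$ laps.

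Several of our tools come from earlier work. Collecting a quota of samples from each row, and rejecting if the quota is not met, is due to Daskalakis, Dikkala and Gravin (2018). Cherapanamjeri and Bartlett (2019) apply this idea inside a well-connected cluster of a known symmetric chain; we must find such a cluster for an unknown, non-reversible one. Our statistic is a reweighting of those of Acharya et al. (2012) and Chan et al. (2014). Hiding light outcomes among heavy ones is the classical lower-bound technique for closeness testing (Batu et al., 2013; Diakonikolas and Kane, 2016). To our knowledge, the rectangle dichotomy, the weights that exploit it, and the layered hard instance are new.

Section 2 defines the problem and states the results. Section 3 presents the dichotomy, Section 4 the tester, and Section 5 the hard instance. The longer proofs are in the appendices.

**Notation.** For a function $f$ on a finite set and a subset $S$, we write $f(S)=\sum_{s\in S}f(s)$. The spectral radius is denoted by $\rho$. All implied constants are absolute. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in $\varepsilon$, the chains and the initial state. Since $n$ is only an upper bound on the number of states, we may and do assume that it exceeds a large absolute constant.

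## 2 Preliminaries on Markov chain testing

Let $P$ and $Q$ be unknown transition matrices on a known set $\mathcal X$ of at most $n$ states. Define
$$M(x,y)=\sqrt{P(x,y)Q(x,y)},\qquad \operatorname{Dist}(P,Q)=1-\rho(M).$$
The Hellinger affinity between $t$-step trajectories of the two chains from a state $x$ is $(M^t\mathbf 1)(x)$. Thus $\rho(M)$ governs its decay from the least favorable initial state.

Given $\varepsilon\in(0,1]$, a *tester* must accept with probability at least $2/3$ if $P=Q$, and reject with probability at least $2/3$ if $\operatorname{Dist}(P,Q)\ge\varepsilon$. Its cost is the largest number of transitions it observes. We consider three kinds of access.

- **One switch.** A single walk starts at a state that the tester does not control. It follows $P$ until a time chosen by the tester, and follows $Q$ afterwards.
- **Free switching.** The tester may run any number of walks from a fixed initial state. At each step it adaptively chooses a walk, and the chain that moves it. This includes the adaptive switching experiments of Glynn, Johari and Rasouli (2020).
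- **Passive.** The tester receives two independent trajectories, one from each chain, with arbitrary initial states.

**Theorem 1.** *There is a one-switch tester that uses $O(n^{9/4}/\varepsilon)$ steps and errs with probability at most $1/10$.*

**Theorem 2.** *For all sufficiently large $n$ and all $\varepsilon\in(0,1]$, every free-switching tester for chains on $n$ states uses $\Omega(n^{9/4}/\varepsilon)$ steps.*

Under passive access the two trajectories may never meet, so some promise is needed. The *hitting time* of a chain is the largest expected time needed to reach one state from another.

**Corollary 3.** *Suppose that acceptance is required only when $P=Q$ and this chain has hitting time at most a given $H$. Then $O(n^{9/4}/\varepsilon+H)$ steps of passive access suffice. If $H\ge n^2/\varepsilon$, then $\Omega(n^{9/4}/\varepsilon+H)$ steps are necessary in the worst case over chains with at most $n$ states.*

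The corollary is proved in Appendix B.2.

## 3 Far-apart chains: A value-function view

Throughout this section we assume that $\operatorname{Dist}(P,Q)\ge\varepsilon$. We first certify this assumption by a value function whose range does not depend on $\varepsilon$ or on the smallest entries of the matrices. The proof is in Appendix A.1.

**Lemma 4.** *For every nonempty $C\subseteq\mathcal X$ there is a function $V_C:\mathcal X\to[0,|C|]$ such that*
$$\sum_{y\in\mathcal X}M(x,y)\,e^{V_C(y)-V_C(x)}\le 1-\varepsilon/2\qquad(\forall x\in C).\tag{1}$$

After taking logarithms, (1) is a Bellman inequality of log-sum-exp type. Such constraints are dual to entropy-regularized optimization over stationary flows (Todorov, 2006; Neu et al., 2017). We use the weak-duality step of this correspondence, which is to sum (1) against a flow along which $V_C$ telescopes.

A *design* is a nonempty set $C$, of size $d$, together with a function $\nu:C\to(0,\infty)$. For $e=(x,y)$ in $E=C\times\mathcal X$, define
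$$a(e)=\nu(x)P(x,y),\quad b(e)=\nu(x)Q(x,y),\quad g(e)=\sqrt{a(e)b(e)},\quad \Delta(e)=V_C(y)-V_C(x),$$
and let $D=\sum_{e}(\sqrt{a(e)}-\sqrt{b(e)})^2$. A *rectangle* is a set $S\times S'$ with $S\subseteq C$ and $S'\subseteq\mathcal X$. We fix $K=400$.

**Proposition 5.** *Suppose that a design satisfies*
$$\varepsilon\,\nu(C)\ge Kn^{5/4}d\tag{2}$$
*and*
$$\sum_{e\in E}a(e)\Big(\Delta(e)+\frac{\Delta(e)^2}{6d}\Big)\ge-2dn^{6/5}.\tag{3}$$
*Then at least one of the following holds:*

*(i) $D>Knd$;*

*(ii) some rectangle $R$ has $a(R)\ge Kn^{5/4}/5$ and $g(R)\le 1/n$.*

Condition (2) says that the design is large, and (3) says that it is nearly stationary for $P$. The proof is in Appendix A.2.

## 4 The testing algorithm

We first show how to detect (i) and (ii) from independent samples, and then how to collect these samples with one switch.

### 4.1 A weighted collision test

Suppose that we have arrays $A,A',B,B'$ indexed by $E$, with all entries independent. The entries $A(e),A'(e)$ are Poisson with mean $a(e)$, and $B(e),B'(e)$ are Poisson with mean $b(e)$.

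The arrays $A,B$ determine the weights. Call a rectangle *unshared* if it contains no $e$ with $A(e)B(e)\ge1$. Let $\mathcal W$ be the convex hull of the indicators of the unshared rectangles, including the empty one. Set
$$w\in\arg\max_{w'\in\mathcal W}\ \sum_{e\in E}\log\big(w'(e)+n^{-1/2}\big),\qquad W=w+n^{-1/2}.$$
As in the equivalence theorem of Kiefer and Wolfowitz (1960), first-order optimality in the direction of an unshared rectangle $R$ gives
$$\sum_{e\in R}\frac1{W(e)}\le\sum_{e\in E}\frac{w(e)}{W(e)}\le n^2.\tag{4}$$

The arrays $A',B'$ determine the statistic
$$Z=\sum_{e\in E}W(e)Y(e),\qquad Y=\frac{(A'-B')^2-A'-B'}{A'+B'-1},$$
where $Y(e)=0$ if $A'(e)+B'(e)\le1$. The test rejects if $Z>100\sqrt n$. We prove the following in Appendix A.3.

**Proposition 6.** *If $a=b$, the test accepts with probability at least $0.99$. If (i) or (ii) holds, it rejects with probability at least $0.99$.*

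### 4.2 Collecting the samples

Set
$$\delta=\frac1{100},\qquad \eta=\frac{\delta^2}{32},\qquad \theta=\frac{\delta\eta\varepsilon}{Kn^{9/4}},\qquad m=\Big\lceil\frac1{\delta\theta}\Big\rceil .$$

**Step 1: pilot run.** Draw $T$ with $\Pr(T\ge t)=(1-\theta)^t$ for $t=0,1,\dots$, and reject if $T>m$. Run $P$ to obtain $X_0,\dots,X_T$. Let $z=X_T$ and $N(x)=|\{t<T:X_t=x\}|$. The visits to $z$ cut the pilot into an initial piece and $N(z)$ excursions from $z$ to $z$.

**Step 2: design.** Call a nonempty set $C$ *admissible* if

- (A1) every $x\in C$ occurs in at least $n^{1/16}$ of these excursions;
- (A2) at most $n^{6/5}$ steps of the pilot lead from $C$ to its complement;
- (A3) $\varepsilon\eta N(C)\ge Kn^{5/4}|C|$.

Reject if no set is admissible. Otherwise take the first admissible $C$ in a fixed order, and let $\nu=\eta N$ on $C$.

**Step 3: sampling.** For each $x\in C$ draw four independent Poisson numbers $k_1(x),\dots,k_4(x)$ with mean $\nu(x)$. Continue with $P$ until $k_1(x)+k_2(x)$ new steps have been made from every $x\in C$. Then switch to $Q$ until $k_3(x)+k_4(x)$ further steps have been made from every $x\in C$. Reject if this requires more than $m$ steps in total.

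**Step 4: decision.** Let $A(x,\cdot)$ be the histogram of the first $k_1(x)$ successors of $x$ seen under $P$ in Step 3, and $A'(x,\cdot)$ that of the next $k_2(x)$. Define $B,B'$ from $Q$ in the same way. Apply the test of Section 4.1.

The next two lemmas are proved in Appendices A.4 and A.5.

**Lemma 7.** *If $\operatorname{Dist}(P,Q)\ge\varepsilon$, then with high probability every admissible set yields a design satisfying (2) and (3).*

**Lemma 8.** *If $P=Q$, the tester reaches Step 4 with probability at least $1-7\delta-o(1)$.*

### 4.3 The proof of Theorem 1

The tester makes at most $2m=O(n^{9/4}/\varepsilon)$ steps. Condition on the pilot. Attach to each state $x$ two independent infinite lists of i.i.d. draws, from $P(x,\cdot)$ and from $Q(x,\cdot)$. Let the walk in Step 3 read its transitions from these lists in order.

The lists and the Poisson numbers define $A,A',B,B'$ whether or not the walk reveals all the required entries. These arrays have exactly the law assumed in Section 4.1. The tester accepts if and only if it reaches Step 4 and the test accepts these arrays.

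If $P=Q$, Lemma 8 and Proposition 6 bound the rejection probability by $0.08+o(1)$. If $\operatorname{Dist}(P,Q)\ge\varepsilon$, Lemma 7 and Propositions 5 and 6 bound the acceptance probability by $0.01+o(1)$. ∎

## 5 A hard family of chains

Let $n_0$ be the power of two in $(n/6,n/3]$, and let $I=\lceil(\log_2n_0)/16\rceil$. The state space contains *layers* $L_0,\dots,L_I$ of sizes $n_i=2^{-i}n_0$. The remaining states, at least $n_0$ in number, are arranged in a line that we call the *corridor*. Walks start at the first corridor state.

Under both chains, a walk in the corridor advances with probability $\varepsilon$ and otherwise stays in place. Advancing from the last corridor state leads to a uniform state of $L_0$. Every state of $L_I$ leads to the first corridor state.

It remains to define the transitions from $L_i$ to $L_{i+1}$ for $0\le i<I$. For a small absolute constant $c>0$, put
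$$\lambda_i=16^i\,c\,n_0^{1/4},\qquad \alpha_i=\lambda_i/n_{i+1},\qquad \beta=2^{-20}.$$
Note that $\alpha_i\le2c\,n_0^{-7/16}$. Declare each pair in $L_i\times L_{i+1}$ *heavy*, independently, with probability $\beta/n_{i+1}$. A state is *marked* if it lies in $L_0$ or can be reached from $L_0$ along heavy pairs. Each pair $(x,y)$ receives a weight for $P$ and a weight for $Q$:

| pair $(x,y)$ | null prior | alternative prior |
|---|---|---|
| heavy | $(1,1)$ | $(1,1)$ |
| not heavy, $x$ unmarked | $(\alpha_i,\alpha_i)$ | $(\alpha_i,\alpha_i)$ |
| not heavy, $x$ marked | $(\alpha_i,\alpha_i)$ | $(2\alpha_i,0)$ or $(0,2\alpha_i)$, by an independent fair coin |

The rows of $P$ and $Q$ are the normalized weights. A row of total weight zero is taken to be uniform on the next layer; with high probability there is no such row.

Under the null prior $P=Q$. Now consider the alternative prior. The expected number of marked states in $L_i$ is at most $n_0\beta^i$, and $n_0\beta^I\le n_0^{-1/4}$. So with high probability $L_I$ has no marked state. If $x$ is marked and $M(x,y)>0$, then $(x,y)$ is heavy and $y$ is marked. Hence no path of positive entries of $M$ leads from $L_0$ to $L_I$, and the only cycles of $M$ are the self-loops of the corridor. It follows that
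$$\operatorname{Dist}(P,Q)=\varepsilon\quad\text{with high probability under the alternative prior.}\tag{5}$$

Appendix B.1 shows that telling the two priors apart takes $\Omega(n^{5/4})$ laps, which proves Theorem 2.

## 6 Conclusion

We have shown that closeness testing of arbitrary Markov chains takes $\Theta(n^{9/4}/\varepsilon)$ steps. The difficulty comes from pairs of chains that are separated by rare and nearly disjoint transitions. A level set of a value function locates these transitions, and this is what makes a matching test possible.

Our results concern sample complexity only. The tester searches over subsets of states and over rectangles, and we do not know whether the same rate is attainable in polynomial time. We have also not treated the tolerant problem, in which chains that are merely close must be accepted.

## References

J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan and A. T. Suresh. Competitive classification and closeness testing. *COLT*, 2012.

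T. W. Anderson and L. A. Goodman. Statistical inference about Markov chains. *Annals of Mathematical Statistics*, 1957.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 2005.

S. O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

S. O. Chan, Q. Ding and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. *ALT*, 2021.

Y. Cherapanamjeri and P. L. Bartlett. Testing symmetric Markov chains without hitting. *COLT*, 2019.

C. Daskalakis, N. Dikkala and N. Gravin. Testing symmetric Markov chains from a single trajectory. *COLT*, 2018.

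C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

S. Fried and G. Wolfer. Identity testing of reversible Markov chains. *AISTATS*, 2022.

P. Glynn, R. Johari and M. Rasouli. Adaptive experimental design with temporal interference: A maximum likelihood approach. *NeurIPS*, 2020.

S. Janson. Tail bounds for sums of geometric and exponential variables. *Statistics and Probability Letters*, 2018.

D. Kazakos. The Bhattacharyya distance and detection between Markov chains. *IEEE Transactions on Information Theory*, 1978.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

G. Neu, A. Jonsson and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

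P. Tetali. An extension of Foster's network theorem. *Combinatorics, Probability and Computing*, 1994.

E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.

G. Wolfer and A. Kontorovich. Minimax testing of identity to a reference ergodic Markov chain. *AISTATS*, 2020.

G. Wolfer and S. Watanabe. A geometric reduction approach for identity testing of reversible Markov chains. arXiv:2302.08059, 2023.

## Appendix A. Technical results for the upper bound

### A.1 The proof of Lemma 4

For $S\subseteq\mathcal X$, let $M_S$ be the principal submatrix of $M$ on $S$. Then $\rho(M_S)\le\rho(M)\le1-\varepsilon$. The rows of $M$ sum to at most one by Cauchy–Schwarz, so $h=\mathbf 1-M_C\mathbf 1$ is nonnegative. With $\kappa=1-\varepsilon/2$, define on $C$
$$v=\sum_{t\ge0}\kappa^{-t-1}M_C^th\ \ge\ \sum_{t\ge0}M_C^th=\mathbf 1 .$$
Then $\kappa v=M_Cv+h$. Set $v=1$ outside $C$ and $V_C=\log v$. Since $\sum_{y\notin C}M(x,y)\le h(x)$, inequality (1) holds.

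To bound $v$, suppose that for some $s\ge1$ the set $S=\{x\in C:v(x)>s\}$ is nonempty and $v>2s$ on $S$. Let $f=v-s$ on $S$, so that $v<2f$ there. For $x\in S$,
$$\kappa v(x)=(M_Cv)(x)+h(x)\le(M_Sf)(x)+s .$$
Hence $M_Sf\ge f-\varepsilon v/2>(1-\varepsilon)f$ in every coordinate. This forces $\rho(M_S)>1-\varepsilon$, a contradiction.

Therefore, if we list the number $1$ and then the values of $v$ on $C$ in increasing order, each term is at most twice the previous one. So $v\le2^{|C|}$. ∎

### A.2 The proof of Proposition 5

Assume that $D\le Knd$, and put $\tau=5\log n$. We claim that for every $e$, writing $\xi=(\sqrt a-\sqrt b)^2$,
$$g\,(e^\Delta-1)\ \ge\ a\Big(\Delta+\frac{\Delta^2}{6d}\Big)-19\tau\xi+\mathbb 1\{\Delta>\tau\}\Big(\frac{g\,e^\Delta}2-2a\Delta\Big).\tag{6}$$
Recall that $|\Delta|\le d$. There are three cases.

*Case $\Delta\le1$.* Let $\omega=\min(\Delta^2,|\Delta|)\ge\Delta^2/d$. We have $e^\Delta-1\ge\Delta+\omega/3$ and $|e^\Delta-1|\le2\sqrt\omega$. Also $|g-a|=\sqrt{a\xi}$. Thus
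$$g(e^\Delta-1)\ge a\Delta+\frac{a\omega}3-2\sqrt{a\omega\xi}\ge a\Delta+\frac{a\omega}6-6\xi .$$

*Case $1<\Delta\le\tau$.* The first term on the right of (6) is at most $7a\Delta/6$. If $g\ge3a/4$, the left side is at least $\frac34\cdot1.7\,a\Delta\ge7a\Delta/6$. Otherwise $a\le16\xi$, so the right side is at most zero, while the left side is nonnegative.

*Case $\Delta>\tau$.* Here $g(e^\Delta-1)\ge ge^\Delta/2$ and $7a\Delta/6\le2a\Delta$. This proves (6).

Since $a(E)=b(E)=\nu(C)$, we have $g(E)=\nu(C)-D/2$. Multiplying (1) by $\nu(x)$ and summing gives
$$\sum_eg\,(e^\Delta-1)\le D/2-\varepsilon\nu(C)/2 .$$
Let $E_+=\{e:\Delta(e)>\tau\}$. Summing (6) and using (3), we obtain
$$\frac{\varepsilon\nu(C)}2+\frac{n^5}2\,g(E_+)\ \le\ 20\tau D+2dn^{6/5}+2\sum_{e\in E_+}a\Delta .\tag{7}$$

As $a\le a+b=\xi+2g$, we have $a(E_+)\le D+2g(E_+)$. The right side of (7) is therefore at most $O(n^3)+4n\,g(E_+)$, and hence $g(E_+)\le1/n$. Using (7) again, together with (2),
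$$\sum_{e\in E_+}a\,(\Delta-\tau)\ \ge\ \frac{\varepsilon\nu(C)}4-10\tau D-dn^{6/5}-\tau(D+2)\ \ge\ \frac{Kn^{5/4}d}5 .$$

For $s\in[0,d]$, consider the rectangle
$$R_s=\{x\in C:V_C(x)\le s\}\times\{y:V_C(y)>s+\tau\}\subseteq E_+ .$$
Each $e\in E_+$ belongs to $R_s$ for $s$ in a subinterval of $[0,d]$ of length $\Delta(e)-\tau$. So $\int_0^da(R_s)\,ds\ge Kn^{5/4}d/5$, and some $R_s$ satisfies (ii). ∎

### A.3 The proof of Proposition 6

**Moments of one term.** Fix $e$ with $s=a+b>0$; the other terms vanish. Let $r=(a-b)/s$, $J=A'+B'$ and $p=\Pr(A'B'\ge1)\le ab$.

Given $J=j\ge2$, we can write $Y=\frac1{j-1}\sum_{i\ne i'}\zeta_i\zeta_{i'}$, where $\zeta_1,\dots,\zeta_j$ are i.i.d. signs with mean $r$. The conditional mean of $Y$ is $jr^2$. Its conditional variance is
$$4jr^2(1-r^2)+\frac{2j}{j-1}(1-r^2)^2\le4jr^2+4 .$$
Averaging the conditional mean,
$$\mathbb EY=r^2s(1-e^{-s})\ge\frac{(a-b)^2}{1+s}.\tag{8}$$

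For $f(j)=j\mathbb 1\{j\ge2\}$, the Poisson Poincaré inequality gives
$$\operatorname{Var}f(J)\le s\,\mathbb E\big(f(J+1)-f(J)\big)^2\le4s(1-e^{-s}).$$
Thus $\operatorname{Var}Y\le4\Pr(J\ge2)+8\,\mathbb EY$. We have $r^2\Pr(J\ge2)\le\mathbb EY/2$. We also have $(1-r^2)\Pr(J\ge2)\le2p$, because the first two signs differ with probability $(1-r^2)/2$. Therefore
$$\operatorname{Var}Y\le8p+10\,\mathbb EY.\tag{9}$$

**Variance of the statistic.** A rectangle $R$ is unshared with probability at most $\exp(-p(R))$, and there are at most $4^n$ rectangles. So with high probability every unshared rectangle has $p(R)\le2n$, and then $\sum_ew(e)p(e)\le2n$. Condition on arrays $A,B$ for which this holds. Using $W\le2$, $W^2\le2w+2/n$ and (9),
$$\operatorname{Var}Z\le48n+20\,\mathbb EZ.\tag{10}$$
If $a=b$, then $\mathbb EZ=0$, and Chebyshev's inequality gives $\Pr(Z>100\sqrt n)\le0.0048$.

**Mean under (i).** With $\xi=(\sqrt a-\sqrt b)^2\le s$, we have $(a-b)^2\ge\xi s$. So (8) gives $\mathbb EY\ge\xi-1$. Since also $\mathbb EY\ge0$,
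$$\mathbb EZ\ge n^{-1/2}(D-nd)\ge399\sqrt n .$$

**Mean under (ii).** The rectangle $R$ fails to be unshared with probability at most $\sum_Rab\le g(R)^2\le n^{-2}$. Assume that it is unshared. Let $F=a(R)+b(R)\ge80n^{5/4}$. Then $\sum_R|a-b|\ge F-2g(R)\ge F/2$. By (8), Cauchy–Schwarz and (4),
$$\mathbb EZ\ \ge\ \frac{\big(\sum_R|a-b|\big)^2}{\sum_R(1+a+b)/W}\ \ge\ \frac{F^2/4}{n^2+\sqrt n\,F}\ \ge\ 800\sqrt n .$$
The last step uses that the fraction increases with $F$.

In both cases, (10) and Chebyshev's inequality give
$$\Pr(Z\le100\sqrt n)\le\frac{4(48n+20\,\mathbb EZ)}{(\mathbb EZ)^2}\le0.002+o(1).\qquad∎$$

### A.4 The proof of Lemma 7

Condition (2) is (A3). For (3), fix a set $C$ of size $d$. Let $s_t=\Delta(X_t,X_{t+1})/(6d)$ if $X_t\in C$, and $s_t=0$ otherwise. Since $e^s\le1+s+s^2$ for $|s|\le1$, the process
$$\exp\Big(\sum_{t<j}\big(s_t-\mathbb E[s_t+s_t^2\mid X_t]\big)\Big),\qquad j=0,1,\dots$$
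is a supermartingale. Evaluate it at the independent time $T$ and apply Markov's inequality. With probability at least $1-2^ne^{-n}$, every $C$ satisfies
$$\sum_{x\in C,\,y}N(x)P(x,y)\Big(\Delta(x,y)+\frac{\Delta(x,y)^2}{6d}\Big)\ \ge\sum_{t<T:\,X_t\in C}\Delta(X_t,X_{t+1})-6nd .$$

By (A2), the times in the last sum form at most $n^{6/5}+1$ intervals. Over each interval the sum telescopes to at least $-d$. So the right side is at least $-2dn^{6/5}$. Multiplying by $\eta\le1$ gives (3). ∎

### A.5 The proof of Lemma 8

We have $\Pr(T>m)\le\delta$, and we ignore this truncation from now on. View the pilot as a walk from $x_0$ that is killed with probability $\theta$ before each step. Discard the states that cannot be reached from $x_0$.

Let $P'=(1-\theta)P$, $G=(\mathrm{Id}-P')^{-1}$ and $\mu=G(x_0,\cdot)>0$. The killed walk from $x$ visits $y$ with probability $u(x,y)=G(x,y)/G(y,y)$. Since $u(x,y')\ge u(x,y)u(y,y')$, the function
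$$\sigma(x,y)=1-u(x,y)u(y,x)$$
is a metric. The expected number of pilot steps from $x$ to $y$ is $f(x,y)=\mu(x)P'(x,y)$.

**The pilot is short in this metric.** We first prove a version of Foster's theorem for killed chains (compare Tetali, 1994):
$$\sum_{x,y}f(x,y)\sigma(x,y)\le2n.\tag{11}$$
We use $\sigma(x,y)\le(1-u(y,x))+(1-u(x,y))$. The sum $\sum_yf(x,y)(1-u(y,x))$ is the expected number of steps from $x$ after which $x$ is never seen again, so it is at most one. The first term thus contributes at most $n$.

For the second term, let $\Lambda=\operatorname{diag}(\mu)(\mathrm{Id}-P')$, so that $\Lambda^{-1}(x,y)=G(x,y)/\mu(y)$. Since $\mu(y)\le G(y,y)$, we have $1-u(x,y)\le\Lambda^{-1}(y,y)-\Lambda^{-1}(x,y)$. Since $\sum_xf(x,y)\le\mu(y)$,
$$\sum_{x,y}f(x,y)(1-u(x,y))\le\sum_{x,y}\Lambda(x,y)\Lambda^{-1}(x,y)=\operatorname{tr}(\Lambda^{-1}\Lambda^\top).$$

The matrix $\Lambda$ has nonpositive off-diagonal entries, positive row sums and nonnegative column sums. Hence $\Lambda+\Lambda^\top$ is positive definite. If $\Lambda^\top v=\zeta\Lambda v$ for a nonzero complex vector $v$, then $\overline{v^*\Lambda v}=\zeta\,v^*\Lambda v$ with $v^*\Lambda v\ne0$, so $|\zeta|=1$. The trace is therefore at most $n$, which proves (11).

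**A candidate set.** We use the following theorem (Bartal, 1996; Calinescu et al., 2005). For every metric $\sigma$ on at most $n$ points and every $r>0$, there is a random partition into sets of diameter at most $r$ that separates each pair $x,y$ with probability $O(\log n)\,\sigma(x,y)/r$.

Take $r=n^{-1/8}$. By (11), there is a fixed partition into sets of diameter at most $r$ such that the pilot changes parts $O(n^{9/8}\log n)$ times in expectation. Let $C^*$ be the part containing $z=X_T$. By Markov's inequality, $C^*$ satisfies (A2) with high probability.

Condition (A3) reads $N(C)\ge\delta|C|/(\theta n)$. If $C^*=C$ violates it, then the walk was killed at one of its first $\lceil\delta|C|/(\theta n)\rceil$ visits to $C$. Summing over the parts, $C^*$ violates (A3) with probability at most $\delta+\theta n$.

**The number of excursions.** For a fixed state $z$, an *excursion* runs from $z$ until the next return to $z$ or until killing. It is killed with probability $\gamma=1/G(z,z)$. We have
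$$\Pr(X_T=z,\ N(z)=j)=u(x_0,z)(1-\gamma)^j\theta .$$
So $\Pr(X_T=z)\le\theta/\gamma$, and the endpoint has $\gamma\le1/n$ except with probability at most $\theta n^2=o(1)$.

Let $j_-=\lceil\delta/\gamma\rceil$ and $j_+=\lceil1/(\delta\gamma)\rceil$. Given the endpoint, $N(z)$ is geometric. Hence
$$j_-\le N(z)\le j_+\tag{12}$$
except with probability $2\delta+o(1)$.

**Concentration.** Fix $z$ with $\gamma\le1/n$, and a state $x$. Extend the pilot's excursions from $z$ to an infinite i.i.d. sequence. Let $q$ be the probability that an excursion visits $x$, and let $\phi=q/\gamma$. In an excursion that visits $x$, the number of visits is geometric, with mean $\ell$ say. For $x=z$ we take $q=\ell=1$.

Let $\mathrm{hit}_j$ be the number of the first $j$ excursions that visit $x$, and let $\mathrm{vis}_j$ be their total number of visits to $x$. We apply Chernoff bounds for binomials and for sums of geometric variables, the latter being uniform in $\ell$ (Janson, 2018). The following statements fail with probability $\exp(-\Omega(n^{1/32}))$:

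- If $\phi<n^{1/32}$, then $\mathrm{hit}_{j_+}<n^{1/16}$.
- If $\phi\ge n^{1/32}$, then $\mathrm{hit}_{j_-}\ge\delta\phi/2$, $\ \mathrm{vis}_{j_-}\ge\delta\phi\ell/2$ and $\mathrm{vis}_{j_+}\le3\phi\ell/\delta$. Moreover, the pilot visits $x$ at most $\phi\ell$ times before its first visit to $z$.

By a union bound, with high probability they hold for all pairs $(z,x)$, and so for the random endpoint $z$. Assume this and (12).

**The candidate satisfies (A1).** Let $x\in C^*\setminus\{z\}$. Let $q'\le q$ be the probability that an excursion visits $x$ and is not killed. Then
$$\frac{q'}{q'+\gamma}=u(z,x)u(x,z)\ge1-r,$$
so $\phi\ge n^{1/8}/2$. For $x=z$ we have $\phi\ge n$. In both cases $\mathrm{hit}_{N(z)}\ge\delta\phi/2\ge n^{1/16}$. Thus, outside the exceptional events above, $C^*$ is admissible and Step 2 does not reject.

**The quotas are met.** Let $C$ be the admissible set that the tester selects, and let $x\in C$. By (A1) and (12), $\phi\ge n^{1/32}$. Therefore $N(x)\le4\phi\ell/\delta$.

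Since $P=Q$, the walk in Step 3 is a fresh $P$-walk from $z$, whatever the switching time. Give it an independent auxiliary killing time with the law of $T$. Except with probability $3\delta+o(1)$, this time is at most $m$ and the first $2j_-$ excursions are completed before it.

Split these excursions into two batches of $j_-$. By the concentration bound above, with high probability each batch visits every $x\in C$ at least
$$\delta\phi\ell/2\ge\delta^2N(x)/8=4\nu(x)$$
times. Each quota is Poisson with mean $2\nu(x)\ge2\eta n^{1/16}$, so with high probability every quota is at most $4\nu(x)$. The quotas for $P$ are then met by the end of the first batch, and those for $Q$ by the end of the second.

The exceptional probabilities add up to $\delta+\delta+2\delta+3\delta+o(1)$. ∎

## Appendix B. The lower bound and passive access

### B.1 The proof of Theorem 2

Draw the chains from one of the two priors of Section 5. For every pair in $L_i\times L_{i+1}$, draw two independent Poisson counts whose means are the two weights of the pair. We call the collection of all counts the *table*. We show that the table barely distinguishes the priors, and that it suffices for simulating any tester of small cost.

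**One pair.** Write $\alpha=\alpha_i$ and $p=\beta/n_{i+1}$. Under the null prior, the counts of different pairs are independent, with law
$$\pi_0=(1-p)\operatorname{Poi}(\alpha)^{\otimes2}+p\operatorname{Poi}(1)^{\otimes2}.$$
Under the alternative prior, the law is the same in an unmarked row. In a marked row it is
$$\pi_1=\frac{1-p}2\Big(\operatorname{Poi}(2\alpha)\otimes\operatorname{Poi}(0)+\operatorname{Poi}(0)\otimes\operatorname{Poi}(2\alpha)\Big)+p\operatorname{Poi}(1)^{\otimes2}.$$

The two laws agree on all outcomes with total count at most one. On the outcomes with total $j\ge2$, the absolute differences sum to at most $2(2\alpha)^j/j!$, and each outcome has $\pi_0$-probability at least $pe^{-2}/j!$. Therefore
$$\mathrm{KL}(\pi_1\|\pi_0)\le\chi^2(\pi_1\|\pi_0)\le\frac{4e^2}p\sum_{j\ge2}\frac{(4\alpha^2)^j}{j!}\le\frac{500\,\alpha^4}p .$$

**The whole table.** The marked set of $L_i$ is determined by the heavy pairs leaving earlier layers. Given all weights and counts in the rows of those layers, the counts in the rows of $L_i$ are independent. Under the alternative prior they have law $\pi_1$ in marked rows and $\pi_0$ elsewhere.

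Apply the chain rule over the layers, and use convexity of the divergence to condition on the marked set. The divergence of the alternative table from the null table is at most
$$\sum_{i<I}n_0\beta^i\cdot n_{i+1}\cdot\frac{500\,\alpha_i^4\,n_{i+1}}\beta=\frac{2000\,c^4}\beta\sum_{i<I}4^{-i}.$$
Choose $c$ so that this is at most $1/50$. By Pinsker's inequality, the two laws of the table are within $1/10$ in total variation.

**Simulation.** Suppose that a tester uses at most $m'=\lambda_0n_0^2/(400\varepsilon)$ steps. Given the table, arrange the samples of each row of each chain in uniformly random order. Answer the tester's requests from these lists, and generate the other transitions, whose law is known, directly. If a list runs out, abort and reject.

Given the weights, each list is distributed as a prefix, of independent Poisson length, of an infinite i.i.d. sequence from its row. So the simulation can be coupled to agree with a true run of the tester until it aborts.

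We bound the probability of aborting under the null prior. With high probability, every state belongs to at most $\log n$ heavy pairs. A list of a state in $L_i$ has Poisson length with mean at least $\lambda_i$. The total number of occurrences of a state of $L_{i+1}$ in all lists is Poisson with mean at most
$$2n_i\alpha_i+2\log n\le5\lambda_i .$$
Hence, with high probability, all lists of $L_i$ have length at least $\lambda_i/2$, and each state of $L_{i+1}$ occurs at most $8\lambda_i=\lambda_{i+1}/2$ times. Every visit to such a state uses up one occurrence. So no list beyond $L_0$ can run out.

Each entry into $L_0$ requires at least $n_0$ corridor advances, and the expected total number of advances is at most $\varepsilon m'$. With probability at least $0.99$ there are therefore at most $\lambda_0n_0/4$ entries. The entry points are i.i.d. uniform, so with high probability no state occurs more than $\lambda_0/2$ times among the first $\lambda_0n_0/4$ of them. The simulation thus aborts with probability at most $0.01+o(1)$.

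It follows that the simulation accepts with probability at least $2/3-0.01-o(1)$ under the null prior. By (5), it accepts with probability at most $1/3+o(1)$ under the alternative prior. This contradicts the total variation bound. So every tester uses more than $m'=\Omega(n^{9/4}/\varepsilon)$ steps. ∎

### B.2 The proof of Corollary 3

For the upper bound, run the tester of Theorem 1 on the trajectory of $P$. When it asks to switch at a state $x$, discard the trajectory of $Q$ up to its first visit to $x$, and continue from there. Reject if this visit does not occur within $10H$ steps. By the strong Markov property this reproduces one-switch access, apart from the added rejection. If $P=Q$ has hitting time at most $H$, the added rejection has probability at most $1/10$.

For the lower bound, note that two independent trajectories from the first corridor state are a special case of free switching. Under the null prior, with high probability every transition from $L_i$ to $L_{i+1}$ has probability at least
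$$\frac{\alpha_i}{\lambda_i+\log n}\ge\frac1{2n_0}.$$
So each lap visits any given state with probability at least $1/(2n_0)$. A lap has expected length at most $n/\varepsilon$. By Wald's identity, the hitting time is at most $(2n_0+1)n/\varepsilon\le n^2/\varepsilon\le H$. The proof in Appendix B.1 therefore gives $\Omega(n^{9/4}/\varepsilon)$.

Finally, take two states, and start the two trajectories at states $1$ and $2$ respectively. If $P=Q$ changes state with probability $1/H$, the hitting time is $H$, and both trajectories remain constant for $\lfloor H/10\rfloor$ steps with probability at least $0.8$. If $P$ always moves to $1$ and $Q$ always moves to $2$, then $\operatorname{Dist}(P,Q)=1$ and both trajectories are constant. The two observations are within $0.2$ in total variation, so $\Omega(H)$ steps are necessary. ∎
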